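# Graph Coarsening with Near-Optimal Spectral Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarsening replaces a graph on $N$ nodes by one on $n$ supernodes, and the loss can be measured by the $\ell_1$ distance between normalized Laplacian spectra. Jin, Loukas and JaJa bounded the partial form of this distance by $((n+2)\mathcal F+4\sqrt{\mathcal F})/(1-\mathcal F)$, for consistent coarsenings with $k$-means cost $\mathcal F<1$. We show that, after the eigenvectors are suitably weighted, the $k$-means cost controls the spectral distance from both sides. For every graph and every partition, the partial distance is at most twice a weighted cost, and the full distance lies between one and two times such a cost. The constants are optimal. This yields a constant-factor approximation to the coarsening of least full distance, and we also give a $(1+\varepsilon)$-approximation for fixed $n$. The part of the distance that depends on the partition is approximated within $O(1/\gamma)$, where $\gamma$ is a relative eigengap. This order is optimal unless P = NP.

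## 1 INTRODUCTION

Computations on a large graph are often moved to a smaller one obtained by merging nodes. Because the normalized Laplacian spectrum reflects much of a graph's structure, a natural goal is to merge nodes so that the spectrum changes as little as possible.

Jin et al. (2020) made this goal precise through the full and partial spectral distances. They proposed to cluster the rows of $n$ eigenvectors taken from the two ends of the spectrum. Their main result (Theorem 5.2) is

$$
SD_{\rm part}\le \frac{(n+2)\mathcal F+4\sqrt{\mathcal F}}{1-\mathcal F},\tag{1}
$$

where $\mathcal F$ is the $k$-means cost. It requires $\mathcal F<1$ and a consistency condition on the partition.

A better estimate is implicit in numerical linear algebra: a theorem of Knyazev and Argentati (2010) gives $SD_{\rm part}\le\lambda_{\max}\mathcal F$. We take this as the baseline. Neither estimate says how a coarsening compares with the best one of its size. A partition may have large $\mathcal F$ and almost no spectral error, because $\mathcal F$ charges all selected eigenvectors equally.

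We charge an eigenvector with Laplacian eigenvalue $\lambda$ at the rate $|1-\lambda|$, and prove that this is the right rate. The results are the following.

- **A sharp bound.** With no assumption on the graph or the partition, $SD_{\rm part}\le 2\mathcal K_n$ and $\mathcal K_N\le SD_{\rm full}\le2\mathcal K_N$, where $\mathcal K_m$ is the weighted cost of $m$ eigenvectors (Theorem 4.5).
- **Approximation guarantees.** One call to a $\rho$-approximate $k$-means routine approximates the least full distance within $2\rho$. With $n$ eigenvectors, one call approximates the least excess over the rank-$n$ lower bound within $2\rho/\gamma$ (Theorem 5.1).
- **An approximation scheme.** For fixed $n$, the least full distance can be approximated within $1+\varepsilon$ (Theorem 5.2).
- **Matching hardness.** Unless P = NP, the order $1/\gamma$ cannot be improved, and no scheme is polynomial in $1/\varepsilon$ or in $n$ (Section 6).

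## 2 RELATED WORK

Loukas and Vandergheynst (2018) and Loukas (2019) control the low end of the spectrum under coarsening. Degree-weighted $k$-means is a standard reformulation of trace objectives (Dhillon et al., 2007). Chen et al. (2023) use it for coarsening. They observe that degree weights make the coarse normalized Laplacian an exact compression. They also show that, for a *positive semidefinite* similarity matrix, the total eigenvalue loss is a kernel $k$-means cost. The spectral distance involves an indefinite matrix, for which the loss is a nonlinear function of the partition projector. Our bound on $SD_{\rm full}$ extends their identity to this case.

Theorem 2.1 of Knyazev and Argentati (2010) compares an invariant subspace with a trial subspace of the same dimension. The Ritz value errors are weakly majorized by the squared sines of the principal angles times the spectral spread, and summing gives the baseline above. Their Theorem 2.2 refines the constant for the subspace of the largest eigenvalues. Choi and Wang (2026) use angle bounds to obtain rounding guarantees for a linear trace objective in terms of an absolute eigengap. Espinal and Rada (2024) bound the trace norm lost by deleting a vertex. The untruncated case of our Theorem 4.4 can also be deduced from the inequality of Powers and Størmer (1970). The main work lies in the truncated case, which charges nothing for omitted eigenvectors.

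Riondato et al. (2017) obtain approximation algorithms for graph summarization by geometric clustering, with reconstruction and cut-norm errors as objectives. Merchant et al. (2023) cluster the eigenvectors of largest magnitude for reconstruction error. We know of no earlier constant-factor approximation for the spectral distance on general graphs.

## 3 PRELIMINARIES

A graph is given by a symmetric nonnegative matrix $W\in\mathbb R^{N\times N}$ with positive degrees $d_j$. Self-loops are allowed. Put $D=\operatorname{diag}(d_j)$ and $A=D^{-1/2}WD^{-1/2}$, so that the normalized Laplacian is $I-A$. Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_i$. Then $|\mu_i|\le1$, and the Laplacian eigenvalues are $\lambda_i=1-\mu_i$.

Write $\sigma_1\ge\dots\ge\sigma_N$ for the sorted values $|\mu_i|$. Let $\mathcal J_m$ be the set of indices $i$ of the $m$ largest, with ties broken in a fixed way. The norm $\|\cdot\|_{(m)}$ is the sum of the $m$ largest singular values, padded with zeros if necessary, and $\|\cdot\|_*$ is the sum of all of them.

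### 3.1 Graph Coarsening

Fix $n<N$. A partition $\mathcal P=\{\mathcal S_1,\dots,\mathcal S_n\}$ into nonempty blocks has an indicator matrix $P\in\{0,1\}^{n\times N}$. The coarse graph has weights $W_c=PWP^\top$ and degrees $D_c=PDP^\top$. The matrix $C=D_c^{-1/2}PD^{1/2}$ satisfies

$$
CC^\top=I,\qquad A_c:=D_c^{-1/2}W_cD_c^{-1/2}=CAC^\top.\tag{2}
$$

Define

$$
q_i=\|(I-C^\top C)u_i\|^2=1-\|Cu_i\|^2,\qquad 
\mathcal F_{\mathcal I}=\sum_{i\in\mathcal I}q_i,\qquad 
\mathcal K_m=\sum_{i\in\mathcal J_m}|\mu_i|\,q_i .
$$

The matrix $C^\top C$ projects onto the vectors $D^{1/2}f$ with $f$ constant on blocks. Hence $\mathcal K_m$ is a weighted $k$-means cost:

$$
\mathcal K_m=\sum_{p}\sum_{j\in\mathcal S_p}d_j\|x_j-c_p\|^2,\qquad 
x_j=\Big(\sqrt{|\mu_i|/d_j}\;u_i(j)\Big)_{i\in\mathcal J_m},\tag{3}
$$

where $c_p$ is the degree-weighted centroid of block $p$.

The consistency condition of Jin et al. asks that (2) hold with $(PP^\top)^{-1/2}P$ in place of $C$. Section 4 uses nothing about $C$ beyond (2). Under their condition, its results therefore also hold with $q_i$ computed without degree weights, as in their cost.

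### 3.2 Graph Lifting

Let $\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of $A_c$, and let $k$ be the number of positive ones. Lifting spreads each coarse edge weight evenly over the corresponding pairs of original nodes. Its effect on this list is to insert $N-n$ zeros (Jin et al., 2020, Property 4.2).

## 4 SPECTRAL DISTANCE

We first express both distances through the trace norm, and then bound the trace norm lost in a compression.

### 4.1 Full, Partial and Excess Distance

Let $\mathcal I_k=\{1,\dots,k\}\cup\{N-n+k+1,\dots,N\}$. The distances of Jin et al. are

$$
SD_{\rm part}=\sum_{i\le k}|\mu_i-\theta_i|+\sum_{k<i\le n}|\theta_i-\mu_{i+N-n}|,\qquad 
SD_{\rm full}=SD_{\rm part}+\sum_{i\notin\mathcal I_k}|\mu_i| .
$$

Thus $SD_{\rm full}$ is the $\ell_1$ distance between the original and lifted spectra. The cost used in the proof of (1) is $\mathcal F_{\mathcal I_k}$.

**Property 4.1 (Trace norm identities).**

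$$
SD_{\rm part}=\sum_{i\in\mathcal I_k}|\mu_i|-\|A_c\|_*,\qquad SD_{\rm full}=\|A\|_*-\|A_c\|_* .
$$

Every coarsening has full distance at least $T=\sum_{i>n}\sigma_i$. When $N\gg n$ this term can dominate, so we also study what remains after it is removed.

**Definition 4.2.** The *excess spectral distance* is $SD_{\rm exc}=SD_{\rm full}-T$. The *relative gap* is $\gamma=1-\sigma_{n+1}/\sigma_n$, with $\gamma=1$ if $\sigma_n=0$.

**Property 4.3 (Comparison).** Always $SD_{\rm part}\le SD_{\rm exc}$. Equality holds if $A$ is positive definite. It also holds if $\sigma_n>0$ and $\mathcal F_{\mathcal J_n}<1/2$.

*Proof.* Both properties are proved in Appendix A.

### 4.2 A Compression Inequality

For an index set $\mathcal I$, let $\beta_{\mathcal I}=\max_{i\notin\mathcal I}|\mu_i|$. An empty maximum is $0$.

**Theorem 4.4.** Let $A$ be any real symmetric matrix with orthonormal eigenpairs $(\mu_i,u_i)$. Let $CC^\top=I$ and $q_i=1-\|Cu_i\|^2$. For every $m$,

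$$
\|A\|_{(m)}-\|CAC^\top\|_{(m)}\le2\sum_{i\in\mathcal J_m}|\mu_i|\,q_i.\tag{4}
$$

More generally, for every index set $\mathcal I$,

$$
\sum_{i\in\mathcal I}|\mu_i|-\|CAC^\top\|_{(|\mathcal I|)}\le\sum_{i\in\mathcal I}\big(|\mu_i|+\max\{|\mu_i|,\beta_{\mathcal I}\}\big)q_i.\tag{5}
$$

*Proof.* Appendix B.

No bound in terms of the spectrum and the principal angles alone implies (4). Take $A=\operatorname{diag}(1,\delta,0)$ with small $\delta>0$, and tilt the plane spanned by $e_1,e_2$ through an angle $\phi$. Tilting $e_1$ towards $e_3$ loses $\sin^2\phi$, while tilting $e_2$ loses $\delta\sin^2\phi$. The principal angles are the same, so an angle bound overestimates the second loss by a factor of at least $1/\delta$. Inequality (4) is within a factor $2$ in both cases.

### 4.3 Characterization by the $k$-means Cost

**Theorem 4.5 (Main theorem).** For every graph and every partition into $n$ blocks:

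**(a)** $\displaystyle SD_{\rm part}\le\sum_{i\in\mathcal I_k}\big(|\mu_i|+\max\{|\mu_i|,\beta_{\mathcal I_k}\}\big)q_i\le2\mathcal F_{\mathcal I_k}$.

**(b)** $\gamma\,\mathcal K_n\le SD_{\rm exc}\le2\,\mathcal K_n$. In particular, $SD_{\rm part}\le2\,\mathcal K_n$.

**(c)** $\mathcal K_N\le SD_{\rm full}\le2\,\mathcal K_N$.

*Proof.* Appendix C.

Part (a) implies (1). Its weaker form $2\mathcal F_{\mathcal I_k}$ already follows from the baseline, which can be the smaller bound on particular instances. The advance lies in the eigenvalue weights, which make the upper bounds in (b) and (c) match lower bounds on every instance.

**Sharpness.** Take an edge $\{a,a'\}$ of weight $1$ and a node $b$ with a loop of weight $w$. Then $\mu=(1,1,-1)$. Choose $u_1\propto D^{1/2}\mathbf 1$ and $\mathcal J_2=\{1,3\}$. Merge $a'$ with $b$, and put $t=w/(1+w)$. Then $\theta=(1,t-1)$, $q_1=0$ and $q_3=t/2$. Therefore

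$$
SD_{\rm part}=SD_{\rm exc}=t=2\mathcal K_2=2\mathcal F_{\mathcal I_1},\qquad SD_{\rm full}=1+t,\qquad\mathcal K_3=1 .
$$

The upper bounds in (a) and (b) are attained at arbitrarily small cost. Letting $t\to0$ and $t\to1$ shows that both constants in (c) are optimal.

## 5 ALGORITHMS

We give two algorithms. The first minimizes the cost (3). The second removes the constant-factor loss by controlling the whole within-block scatter matrix, of which (3) is the trace.

Both use a routine that approximates weighted Euclidean $k$-means within a constant $\rho$. Local search achieves any $\rho>9$ (Kanungo et al., 2004), with weights acting as multiplicities. For unit weights, Anand et al. (2026) achieve any $\rho>3+\ln2$. We treat eigendecomposition and linear programming as exact primitives. All minima are over partitions into $n$ blocks, and $\mathrm{OPT}=\min SD_{\rm full}$.

### 5.1 Weighted Spectral Coarsening

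> **Algorithm 1.** Input: $W$, the size $n$, and a dimension $m\ge n$.
>
> 1. Compute the $m$ eigenpairs of $A$ of largest absolute eigenvalue.
> 2. Form the points $x_j$ of (3), with weights $d_j$.
> 3. Return a $\rho$-approximate $k$-means partition into $n$ blocks.

**Analysis.** The two sides of Theorem 4.5 transfer the clustering guarantee to the spectrum.

**Theorem 5.1.** Let $\widehat{\mathcal P}$ be the output of Algorithm 1. If $m=N$, then $SD_{\rm full}(\widehat{\mathcal P})\le2\rho\,\mathrm{OPT}$. If $m=n$, then $SD_{\rm full}(\widehat{\mathcal P})\le(2\rho+1)\mathrm{OPT}$ and, when $\gamma>0$,

$$
SD_{\rm part}(\widehat{\mathcal P})\le SD_{\rm exc}(\widehat{\mathcal P})\le\frac{2\rho}{\gamma}\min SD_{\rm exc}.
$$

*Proof.* For $m=N$, part (c) gives $SD_{\rm full}(\widehat{\mathcal P})\le2\rho\min\mathcal K_N\le2\rho\,\mathrm{OPT}$. For $m=n$, part (b) gives $SD_{\rm exc}(\widehat{\mathcal P})\le2\rho\min\mathcal K_n$. The claims follow from $\gamma\mathcal K_n\le SD_{\rm exc}$, $\mathcal K_n\le\mathcal K_N\le SD_{\rm full}$ and $T\le\mathrm{OPT}$. ∎

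For positive definite $A$, Property 4.3 makes this a $2\rho/\gamma$-approximation of $\min SD_{\rm part}$ itself. For indefinite $A$, the comparison is with the least excess.

**Time complexity.** The algorithm needs $m$ eigenpairs and one clustering call. No search over the split between the two ends of the spectrum is required.

### 5.2 An Approximation Scheme

The scheme borrows three devices: truncation to $O(n/\varepsilon)$ coordinates (Cohen et al., 2015), grids around approximate centers (Har-Peled and Mazumdar, 2004), and rounding a vertex of an assignment polytope (Lenstra et al., 1990). Lemma D.1 makes them applicable to our nonlinear objective. Let $\Delta=\sum_jd_j/d_{\min}$.

> **Algorithm 2.** Input: $W$, the size $n$, and $\varepsilon\in(0,1]$.
>
> 1. Run Algorithm 1 in dimension $N$ to get $\mathcal P_0$. Set $B=SD_{\rm full}(\mathcal P_0)$. If $B=0$, return $\mathcal P_0$.
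> 2. Set $m=\min\{N,n+\lceil4n/\varepsilon\rceil\}$, $\eta=\varepsilon^2/(3200\rho)$ and $\xi=\eta B/m^2$. Form the points $x_j\in\mathbb R^m$ of (3).
> 3. Let $\mathcal Z$ consist of all points $b+\sqrt{\eta B/(nmv)}\,t$. Here $b$ is a centroid of $\mathcal P_0$ in $\mathbb R^m$, $v=2^sd_{\min}$ for an integer $0\le s\le\log_2\Delta$, and $t\in\mathbb Z^m$ has $\|t\|_\infty\le2\sqrt{nm/\eta}+1$.
> 4. For each $(z_1,\dots,z_n)\in\mathcal Z^n$, put $H_{jp}=d_j(x_j-z_p)(x_j-z_p)^\top$. Call $j$ *heavy* if $\min_p\operatorname{tr}H_{jp}>\xi$. Skip the tuple if more than $2m^2/\eta$ nodes are heavy.
> 5. For each remaining tuple, each assignment of its heavy nodes, and each symmetric $\widehat H$ with entries in $\xi\mathbb Z\cap[-2B,2B]$:
>    - Consider the fractional assignments $y_{jp}\ge0$, $\sum_py_{jp}=1$, that agree with the heavy assignment and make $H(y)=\sum_{j,p} y_{jp}H_{jp}$ entrywise within $\xi$ of $\widehat H$.
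>    - If this polytope is nonempty, find a vertex and send each fractionally assigned node to its nearest center. Split blocks until there are $n$, and record the partition.
> 6. Return the recorded partition of least $SD_{\rm full}$.

**Analysis.** One of the enumerated choices nearly reproduces the scatter matrix of an optimal partition.

**Theorem 5.2.** Algorithm 2 returns a partition with $SD_{\rm full}\le(1+\varepsilon)\mathrm{OPT}$. It solves at most $(2n)^{O(n^2/\varepsilon^4)}(1+\log_2\Delta)^n$ linear programs, each with at most $Nn$ variables.

*Proof.* Appendix D.

**Time complexity.** For fixed $n$ and $\varepsilon$ the time is polynomial. For unweighted graphs $\Delta\le N^2$, and the time is $(2n)^{O(n^2/\varepsilon^4)}N^{O(1)}$. The scheme is of theoretical interest, and Algorithm 1 is the practical method.

## 6 LOWER BOUNDS

We now show that the form of these guarantees is forced. The hard instances are weighted graphs with self-loops.

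### 6.1 Two Supernodes

**Theorem 6.1.** There is an absolute constant $c>0$ such that the following holds for each rational $\gamma\in[0,1/2]$. For $n=2$ and graphs with $A\succ0$, $\operatorname{tr}A\le3$ and relative gap $\gamma$, it is NP-hard to distinguish

$$
\min SD_{\rm part}\le2\gamma/N\qquad\text{from}\qquad\min SD_{\rm part}\ge c/N,
$$

provided $2\gamma<c$.

*Proof.* Appendix E.

On these graphs $SD_{\rm part}=SD_{\rm exc}$. Unless P = NP, the ratio $2\rho/\gamma$ is therefore optimal up to a constant factor. The case $\gamma=0$ rules out every finite ratio for $SD_{\rm part}$ on general graphs. Since $T\le3$, a $(1+c/(4N))$-approximation of $SD_{\rm full}$ would also decide that case. So no scheme is polynomial in $1/\varepsilon$, even for $n=2$.

### 6.2 Many Supernodes

**Proposition 6.2.** A ratio-$\alpha$ algorithm for $SD_{\rm full}$ gives a ratio-$\alpha$ algorithm for Euclidean $k$-means.

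*Proof.* Center the input points $p_1,\dots,p_N$, which we may assume are not all equal. Set $W_{ij}=1/N+\kappa\langle p_i,p_j\rangle$ with $\kappa=1/(N\max_i\|p_i\|^2)$. This matrix is nonnegative and positive semidefinite, and its row sums are $1$. By Property 4.1, $SD_{\rm full}=\operatorname{tr}((I-C^\top C)W)$, which is $\kappa$ times the $k$-means cost of the partition. ∎

Euclidean $k$-means is NP-hard to approximate within some constant greater than $1$ (Awasthi et al., 2015). Hence no scheme is polynomial in $n$ unless P = NP.

## 7 CONCLUSION

Weighting each eigenvector by $|1-\lambda|$ turns the $k$-means estimate of the spectral distance into a two-sided characterization that holds for every partition. It gives a constant-factor approximation for the full distance and the optimal order of approximation for the excess. It also underlies an approximation scheme for a fixed number of supernodes. We leave open whether the ratio $2\rho$ can be lowered to $\rho$ in polynomial time when $n$ is part of the input.

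## References

Anand, A., Charikar, M., Cohen-Addad, V., Gao, R., Grandoni, F., Lee, E., Sharma, A., and van Wijland, E. (2026). Spectral dual fitting for $k$-means. arXiv:2607.14654.

Awasthi, P., Charikar, M., Krishnaswamy, R., and Sinop, A. K. (2015). The hardness of approximation of Euclidean $k$-means. *SoCG*.

Bhatia, R., Jain, T., and Lim, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37.

Chen, Y., Yao, R., Yang, Y., and Chen, J. (2023). A Gromov–Wasserstein geometric view of spectrum-preserving graph coarsening. *ICML*.

Choi, M. C. H. and Wang, Y. (2026). Spectral partitioning for $k$-block averaging kernels of finite Markov chains. arXiv:2608.21466.

Cohen, M. B., Elder, S., Musco, C., Musco, C., and Persu, M. (2015). Dimensionality reduction for $k$-means clustering and low rank approximation. *STOC*.

Dhillon, I. S., Guan, Y., and Kulis, B. (2007). Weighted graph cuts without eigenvectors: a multilevel approach. *IEEE TPAMI*, 29.

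Espinal, C. and Rada, J. (2024). Graph energy change due to vertex deletion. *MATCH*, 92.

Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45.

Har-Peled, S. and Mazumdar, S. (2004). On coresets for $k$-means and $k$-median clustering. *STOC*.

Jin, Y., Loukas, A., and JaJa, J. F. (2020). Graph coarsening with preserved spectral properties. *AISTATS*. arXiv:1802.04447.

Kanungo, T., Mount, D. M., Netanyahu, N. S., Piatko, C. D., Silverman, R., and Wu, A. Y. (2004). A local search approximation algorithm for $k$-means clustering. *Computational Geometry*, 28.

Knyazev, A. V. and Argentati, M. E. (2010). Rayleigh–Ritz majorization error bounds with applications to FEM. *SIAM J. Matrix Anal. Appl.*, 31.

Lenstra, J. K., Shmoys, D. B., and Tardos, É. (1990). Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46.

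Loukas, A. (2019). Graph reduction with spectral and cut guarantees. *JMLR*, 20.

Loukas, A. and Vandergheynst, P. (2018). Spectrally approximating large graphs with smaller graphs. *ICML*.

Merchant, A., Mathioudakis, M., and Wang, Y. (2023). Graph summarization via node grouping: a spectral algorithm. *WSDM*.

Powers, R. T. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 16.

Riondato, M., García-Soriano, D., and Bonchi, F. (2017). Graph summarization with quality guarantees. *Data Mining and Knowledge Discovery*, 31.

# Supplementary Material

## A Proof of Properties 4.1 and 4.3

By (2) and Cauchy interlacing, $\mu_i\ge\theta_i>0$ for $i\le k$, and $\mu_{i+N-n}\le\theta_i\le0$ for $i>k$. Each term of $SD_{\rm part}$ is thus the absolute value of an original eigenvalue minus $|\theta_i|$. Summing proves Property 4.1.

It follows that

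$$
SD_{\rm exc}-SD_{\rm part}=\sum_{i\le n}\sigma_i-\sum_{i\in\mathcal I_k}|\mu_i|\ge0.\tag{6}
$$

If $A\succ0$, then $k=n$ and (6) vanishes.

Now suppose $\sigma_n>0$ and $\mathcal F_{\mathcal J_n}<1/2$. Let $E$ project onto the span of $\{u_i:i\in\mathcal J_n\}$. Let $n_+$ and $n_-$ count the positive and negative eigenvalues indexed by $\mathcal J_n$, so $n_++n_-=n$. Since $\|(I-E)C^\top\|_F^2=\mathcal F_{\mathcal J_n}<1/2$, every nonzero $x$ in the range of $C^\top$ has $\|(I-E)x\|<\|Ex\|$. If $x$ is also orthogonal to the $n_-$ selected negative eigenvectors, then

$$
x^\top Ax\ge\sigma_n\big(\|Ex\|^2-\|(I-E)x\|^2\big)>0 .
$$

Hence $A_c$ has at least $n_+$ positive eigenvalues. By symmetry it has at least $n_-$ negative ones, so $k=n_+$. The sets $\mathcal I_k$ and $\mathcal J_n$ then carry the same eigenvalues, and (6) vanishes. ∎

## B Proof of Theorem 4.4

We prove (4) by constructing a test matrix of norm at most $1$ and rank at most $m$.

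**Splitting $A$.** Let $\mathcal J^+$ and $\mathcal J^-$ be the indices in $\mathcal J_m$ with $\mu_i>0$ and $\mu_i<0$, and let $\mathcal J$ be their union. If $\mathcal J$ is empty there is nothing to prove. Otherwise put $\tau=\min_{i\in\mathcal J}|\mu_i|>0$, so that $|\mu_i|\le\tau$ outside $\mathcal J$. Let $s_i$ be $\mu_i/\tau$ clipped to $[-1,1]$, and define

$$
S=\sum_is_iu_iu_i^\top,\qquad B_\pm=\frac{I\pm S}2,\qquad 
M_\pm=\tau B_\pm+\sum_{i\in\mathcal J^\pm}(|\mu_i|-\tau)u_iu_i^\top .
$$

Checking each eigenvector shows that $B_\pm\succeq0$ and

$$
A=M_+-M_-,\qquad M_\pm\succeq\sum_{i\in\mathcal J^\pm}|\mu_i|u_iu_i^\top,\qquad B_\pm u_i=u_i\ \ (i\in\mathcal J^\pm).\tag{7}
$$

**The test matrix.** Let $Z=CSC^\top$, whose spectrum lies in $[-1,1]$. Write $Z=Z_+-Z_-$ for its decomposition into positive and negative parts. Let $E_\pm$ be the orthogonal projection onto the span of $\{Cu_i:i\in\mathcal J^\pm\}$. Set

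$$
O=(I-Z_-)E_+(I-Z_-)-(I-Z_+)E_-(I-Z_+).
$$

Both terms lie between $0$ and $I$, so $\|O\|_2\le1$. Also $\operatorname{rank}O\le|\mathcal J|\le m$. Von Neumann's trace inequality gives $\operatorname{tr}(OCAC^\top)\le\|CAC^\top\|_{(m)}$.

By (7), $\operatorname{tr}(E_\pm CM_\pm C^\top)\ge\sum_{i\in\mathcal J^\pm}|\mu_i|(1-q_i)$. Put $R_+=2E_+-O$ and $R_-=2E_-+O$. Then

$$
2\sum_{i\in\mathcal J}|\mu_i|(1-q_i)-\|CAC^\top\|_{(m)}
\le\sum_\pm\operatorname{tr}(R_\pm CM_\pm C^\top).\tag{8}
$$

The right side equals

$$
\tau\sum_\pm\operatorname{tr}\Big(R_\pm\frac{I\pm Z}2\Big)+\sum_\pm\sum_{i\in\mathcal J^\pm}(|\mu_i|-\tau)\,(Cu_i)^\top R_\pm Cu_i.\tag{9}
$$

**The first term of (9).** Expanding, and using $ZZ_\pm=\pm Z_\pm^2$,

$$
\begin{aligned}
\sum_\pm\operatorname{tr}\Big(R_\pm\frac{I\pm Z}2\Big)
&=\operatorname{tr}(E_++E_-)+\operatorname{tr}\big(Z(E_+-E_--O)\big)\\
&=\operatorname{tr}(E_++E_-)-\operatorname{tr}\big(E_+Z_-^2(2I-Z_-)\big)-\operatorname{tr}\big(E_-Z_+^2(2I-Z_+)\big)\\
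&\le|\mathcal J| .
\end{aligned}
$$

**The second term of (9).** We have

$$
(I-Z_-)E_+(I-Z_-)+(I+Z_-)E_+(I+Z_-)=2E_++2Z_-E_+Z_-\succeq2E_+ .
$$

Consequently

$$
\begin{aligned}
R_+&\preceq(I+Z_-)E_+(I+Z_-)+(I-Z_+)E_-(I-Z_+)\\
&\preceq(I+Z_-)^2+(I-Z_+)^2=g(Z),
\end{aligned}
$$

where $g(z)=1+(1-z)^2$. On $[-1,1]$,

$$
g(z)\,\frac{1+z}2=1-\frac{z^2(1-z)}2\le1 .
$$

So $L=g(Z)^{1/2}CB_+^{1/2}$ satisfies $LL^\top=g(Z)(I+Z)/2\preceq I$. For $i\in\mathcal J^+$ we have $B_+^{1/2}u_i=u_i$, and hence

$$
(Cu_i)^\top R_+Cu_i\le\|Lu_i\|^2\le1 .
$$

Replacing $A$ by $-A$ exchanges the two signs and gives the same bound for $R_-$ and $i\in\mathcal J^-$.

Therefore (9) is at most $\tau|\mathcal J|+\sum_{i\in\mathcal J}(|\mu_i|-\tau)=\|A\|_{(m)}$. Substituting in (8) proves (4).

**General index sets.** For $i\in\mathcal I$ put $w_i=\max\{|\mu_i|,\beta_{\mathcal I}\}$. Form $A'$ by raising $|\mu_i|$ to $w_i$ for these indices, keeping signs and giving zero eigenvalues a positive sign. Then $\mathcal I$ indexes $|\mathcal I|$ eigenvalues of $A'$ of largest absolute value. By (4) and the triangle inequality,

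$$
\begin{aligned}
\|CAC^\top\|_{(|\mathcal I|)}&\ge\sum_{i\in\mathcal I}w_i(1-2q_i)-\sum_{i\in\mathcal I}(w_i-|\mu_i|)(1-q_i)\\
&=\sum_{i\in\mathcal I}\big(|\mu_i|-(|\mu_i|+w_i)q_i\big).
\end{aligned}
$$

This is (5). ∎

## C Proof of Theorem 4.5

The matrix $A_c$ has order $n$, so $\|A_c\|_{(m)}=\|A_c\|_*$ for $m\ge n$. By Property 4.1, the three upper bounds are (5) with $\mathcal I=\mathcal I_k$, (4) with $m=n$, and (4) with $m=N$. The last inequality in (a) uses $|\mu_i|\le1$.

For the lower bounds, apply the triangle inequality to $A_c=\sum_i\mu_i(Cu_i)(Cu_i)^\top$:

$$
\|A_c\|_*\le\sum_i|\mu_i|(1-q_i).
$$

This gives $SD_{\rm full}\ge\mathcal K_N$. Since $\sum_i(1-q_i)=n$, we also have $\sum_{i\notin\mathcal J_n}(1-q_i)=\sum_{i\in\mathcal J_n}q_i$. Therefore

$$
SD_{\rm exc}\ge\sum_{i\in\mathcal J_n}|\mu_i|q_i-\sigma_{n+1}\sum_{i\notin\mathcal J_n}(1-q_i)=\sum_{i\in\mathcal J_n}(|\mu_i|-\sigma_{n+1})q_i\ge\gamma\,\mathcal K_n .
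$$

The last step uses $\sigma_{n+1}\le(1-\gamma)|\mu_i|$ for $i\in\mathcal J_n$. ∎

## D Proof of Theorem 5.2

Let $X\in\mathbb R^{N\times m}$ have columns $\sqrt{|\mu_i|}\,u_i$ for $i\in\mathcal J_m$. Let $\Omega$ be the diagonal matrix of the corresponding signs, with $+1$ for a zero eigenvalue. For a partition $\mathcal P$, put $Y=CX$ and

$$
G(\mathcal P)=X^\top X-Y^\top Y=\sum_p\sum_{j\in\mathcal S_p}d_j(x_j-c_p)(x_j-c_p)^\top,
$$

$$
\Phi(\mathcal P)=\|X\|_F^2-\|Y\Omega Y^\top\|_* .
$$

Then $\operatorname{tr}G=\mathcal K_m$ and $\Phi\ge0$. Inequality (4), applied to $X\Omega X^\top$, gives $\Phi\le2\mathcal K_m$. Splitting a block increases the projector $C^\top C$, so it decreases $G$ in the semidefinite order.

### D.1 Stability

**Lemma D.1.** Suppose $G(\mathcal P')\preceq G(\mathcal P)+\Xi$, where $\Xi\succeq0$ and $\operatorname{tr}\Xi\le\delta$. Then $\sqrt{\Phi(\mathcal P')}\le\sqrt{\Phi(\mathcal P)}+3\sqrt\delta$.

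*Proof.* For a matrix $V$ with $m$ columns, let $f(V)=\min_Q\|QV-V\Omega\|_F$ over orthogonal $Q$. This is the Procrustes form of a Bures distance (see Bhatia et al., 2019). The function $f$ is $2$-Lipschitz in the Frobenius norm, and expanding the square gives

$$
\tfrac12f(V)^2=\|V\|_F^2-\|V\Omega V^\top\|_* .
$$

In particular, appending zero rows does not change $f$.

Let $Y$ and $Y'$ belong to $\mathcal P$ and $\mathcal P'$. Form $\widetilde Y$ by appending the rows of $\Xi^{1/2}$ to $Y'$. Then $f(Y')\le f(\widetilde Y)+2\sqrt\delta$.

The hypothesis says $Y^\top Y\preceq\widetilde Y^\top\widetilde Y$, so $Y=R\widetilde Y$ for a contraction $R$. Hence $\|Y\Omega Y^\top\|_*\le\|\widetilde Y\Omega\widetilde Y^\top\|_*$. With $\kappa=\operatorname{tr}G(\mathcal P')\ge0$, we obtain

$$
\Phi(\mathcal P')=\kappa+\tfrac12f(Y')^2,\qquad\kappa+\tfrac12f(\widetilde Y)^2\le\Phi(\mathcal P)+\delta .
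$$

The triangle inequality in $\mathbb R^2$ now gives $\sqrt{\Phi(\mathcal P')}\le\sqrt{\Phi(\mathcal P)+\delta}+\sqrt{2\delta}$, which implies the claim. ∎

### D.2 A Successful Choice

Let $\mathcal P^*$ be optimal, with assignment $y^*$, centroids $c_p$ and block volumes $v_p=\sum_{j\in\mathcal S_p}d_j$. Theorem 5.1 gives $\mathrm{OPT}\le B\le2\rho\,\mathrm{OPT}$, and we may assume $B>0$. By Theorem 4.5(c), both $\mathcal K_m(\mathcal P^*)$ and $\mathcal K_m(\mathcal P_0)$ are at most $B$.

**Centers.** Let $b(j)$ be the centroid of the block of $\mathcal P_0$ containing $j$. For each block $\mathcal S_p$ of $\mathcal P^*$,

$$
\sum_{j\in\mathcal S_p}d_j\|c_p-b(j)\|^2\le2\mathcal K_m(\mathcal P^*)+2\mathcal K_m(\mathcal P_0)\le4B .
$$

So some centroid $b$ has $\|c_p-b\|\le2\sqrt{B/v_p}$. Choose $v=2^sd_{\min}$ with $v\le v_p<2v$. The point $z_p$ of the corresponding grid nearest to $c_p$ belongs to $\mathcal Z$ and satisfies $v_p\|c_p-z_p\|^2\le\eta B/(2n)$. For this tuple,

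$$
H(y^*)=G(\mathcal P^*)+\Xi_0,\qquad\Xi_0=\sum_pv_p(c_p-z_p)(c_p-z_p)^\top,\qquad\operatorname{tr}\Xi_0\le\eta B .
$$

Thus $\operatorname{tr}H(y^*)\le2B$, and at most $2B/\xi=2m^2/\eta$ nodes are heavy.

**Rounding.** Assign the heavy nodes as $y^*$ does. Let $\widehat H$ be $H(y^*)$ with its entries rounded towards zero to multiples of $\xi$. The polytope in step 5 then contains $y^*$. Let $y$ be the vertex found. The entries of $H(y)-H(y^*)$ are at most $2\xi$ in absolute value, so $H(y)\preceq H(y^*)+2m\xi I$.

Suppose $\ell$ nodes are not heavy. Their variables are subject to nonnegativity, $\ell$ equations, and at most $m^2$ tight entrywise constraints. At a vertex, at most $\ell+m^2$ of these variables are positive, so at most $m^2$ nodes are fractional. Sending them to their nearest centers gives an integral assignment $\hat y$ with

$$
H(\hat y)\preceq H(y)+\Xi_1,\qquad\Xi_1\succeq0,\qquad\operatorname{tr}\Xi_1\le m^2\xi=\eta B .
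$$

Replacing centers by centroids and splitting blocks only decrease the scatter. The recorded partition $\widehat{\mathcal P}$ therefore satisfies

$$
G(\widehat{\mathcal P})\preceq G(\mathcal P^*)+\Xi_0+\Xi_1+2m\xi I .
$$

The added matrix has trace at most $4\eta B\le(\varepsilon/20)^2\mathrm{OPT}$. Since $\Phi(\mathcal P^*)\le2\,\mathrm{OPT}$, Lemma D.1 yields

$$
\Phi(\widehat{\mathcal P})-\Phi(\mathcal P^*)\le\Big(\frac{6\sqrt2\,\varepsilon}{20}+\frac{9\varepsilon^2}{400}\Big)\mathrm{OPT}\le\frac\varepsilon2\,\mathrm{OPT}.\tag{10}
$$

**Truncation.** If $m=N$, then $\Phi=SD_{\rm full}$ and (10) suffices. Otherwise $\mathrm{OPT}\ge T\ge(m-n)\sigma_{m+1}$, so every partition into $n$ blocks satisfies

$$
\Big|SD_{\rm full}-\Phi-\sum_{i>m}\sigma_i\Big|\le\|C(A-X\Omega X^\top)C^\top\|_*\le n\sigma_{m+1}\le\frac\varepsilon4\,\mathrm{OPT}.
$$

Applying this to $\widehat{\mathcal P}$ and $\mathcal P^*$ and using (10) proves the guarantee.

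**Counting.** We have $|\mathcal Z|\le n(1+\log_2\Delta)(4\sqrt{nm/\eta}+3)^m$. Each of the $|\mathcal Z|^n$ tuples leads to at most $n^{2m^2/\eta}(4m^2/\eta+1)^{m^2}$ linear programs. Since $m=O(n/\varepsilon)$ and $1/\eta=O(\varepsilon^{-2})$, the stated count follows. ∎

## E Proof of Theorem 6.1

We use the following result of Feige (1998, Section 2.1). Consider CNF formulas with three distinct variables in each clause and five occurrences of each variable. For some $\alpha\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least an $\alpha$ fraction of the clauses. Call these yes and no instances.

**A quadratic form.** Suppose there are $h\ge5$ clauses. A vector $y\in\mathbb R^r$ has one coordinate for each variable and three further coordinates $a_j,a'_j,t_j$ for each clause. Thus $18\le r\le4h$. Let $\ell_j$ be the sum of the three variable coordinates of clause $j$, each multiplied by the sign of its literal. Let $\bar t$ be the mean of the $t_j$. Define a symmetric matrix $H$ by

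$$
31\,y^\top Hy=\sum_j(\ell_j+a_j+a'_j-t_j)^2+\sum_j(t_j-\bar t)^2 .
$$

Each square in the first sum involves six coordinates, and each coordinate occurs in at most five of these squares. By Cauchy–Schwarz, $0\preceq H\preceq I$.

In a yes instance, encode a satisfying assignment by signs and set every $t_j=1$. Then $\ell_j\in\{-1,1,3\}$, so signs $a_j,a'_j$ can be chosen to make $y^\top Hy=0$.

In a no instance, let $y$ be any sign vector. Replacing $y$ by $-y$ if necessary, assume $\bar t\ge0$. A falsified clause has $\ell_j=-3$. It contributes at least $4$ to the first sum if $t_j=1$, and at least $1$ to the second if $t_j=-1$. Hence, with $\zeta=\alpha/496$,

$$
y^\top Hy\ge4\zeta r\qquad\text{for all }y\in\{\pm1\}^r.\tag{11}
$$

**The graph.** The orthonormal vectors $(e_{a_j}-e_{a'_j})/\sqrt2$ lie in the kernel of $H$. Let $u$ be the first of them, put $N=2r$, and define

$$
R=(1-2\gamma)(I-H)+2\gamma uu^\top,\qquad M=\frac12\begin{pmatrix}R&-R\\-R&R\end{pmatrix},
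$$

$$
W=\Big(1-\frac1N\Big)\frac{\mathbf 1\mathbf 1^\top}N+\frac{I+M}N .
$$

We have $0\preceq R\preceq I$, and the two largest eigenvalues of $R$ are $1$ and $1-2\gamma$. Since $|M_{ij}|\le1/2$ and $M\mathbf 1=0$, the rational matrix $W$ has positive entries and unit row sums. Thus $A=W\succ0$. Its three largest eigenvalues are $1$, $2/N$ and $(2-2\gamma)/N$. The relative gap is therefore $\gamma$, and $\operatorname{tr}A\le3$.

**The distance of a bipartition.** Let $\mathcal S$ be the smaller block, of size $s\le r$. Let $y\in\{0,\pm1\}^r$ be the first half of $\mathbf 1_{\mathcal S}$ minus the second half. The coarse eigenvalues are $1$ and the Rayleigh quotient of $x=\mathbf 1_{\mathcal S}-(s/N)\mathbf 1$. Since $\|x\|^2=s(2-s/r)/2$ and $x^\top Mx=y^\top Ry/2$,

$$
SD_{\rm part}=\frac{1-\psi}N,\qquad\psi=\frac{y^\top Ry}{s(2-s/r)} .
$$

Every sign vector $y$ arises from a block with $s=r$. In a yes instance we can therefore achieve $\psi\ge1-2\gamma$, that is, $SD_{\rm part}\le2\gamma/N$.

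In a no instance, put $\nu=\|y\|^2\le s$. If $\nu=0$, then $\psi=0$. Otherwise, because $s(2-s/r)$ increases on $[0,r]$,

$$
\psi\le\frac{y^\top Ry}{\nu}\cdot\frac1{2-\nu/r}.
$$

*Case 1: $\nu\le(1-\zeta)r$.* Then $\psi\le1/(1+\zeta)$.

*Case 2: $\nu>(1-\zeta)r$.* Filling the zeros of $y$ with signs moves it by at most $\sqrt{\zeta r}$. By (11) and $H\preceq I$,

$$
\|H^{1/2}y\|\ge2\sqrt{\zeta r}-\sqrt{\zeta r},
$$

so $y^\top(I-H)y\le(1-\zeta)\nu$. Also $(u^\top y)^2\le2\le(1-\zeta)\nu$. Hence $\psi\le1-\zeta$.

In all cases $SD_{\rm part}\ge\zeta/(2N)$. The theorem holds with $c=\zeta/2$. ∎
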